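# Equal coding with unordered and overlapping dynamic ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equal coding formula gives the information of an optimal population of ON and OFF neurons in terms of the capacities of its members. For graded activation functions it was derived by assuming no spontaneous firing, disjoint dynamic ranges, and OFF ranges lying below ON ranges. Here we study populations that violate these assumptions. If the dynamic ranges are disjoint, we prove that the formula is an upper bound for any independent spiking noise, any spontaneous rates and any order of the neurons. For Poisson neurons with no spontaneous firing and at most 2.35 expected spikes per coding window, the formula is the exact maximum over all monotone activation functions, with arbitrary overlap. Every maximizer is then binary, with OFF thresholds below ON thresholds. For monotone Poisson neurons with no spontaneous firing and arbitrary maximal rates, overlap gains at most one nat. The gain tends to zero as all maximal rates grow, uniformly in the population size. Finally, we construct noise models for which overlap does beat the formula, so some condition on the noise is necessary.

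## I. Introduction

Sensory systems often share one stimulus variable among several neurons. ON cells fire more as the stimulus grows, and OFF cells fire less. Efficient coding asks which arrangement conveys the most information when spiking is noisy and firing rates are bounded. For one Poisson neuron, the optimal activation function has finitely many steps, and a single step when the maximal expected spike count is below about 3.37 [1,2]. The high-rate behavior of this single-neuron problem is now known in detail [3].

For populations of binary neurons, Gjorgjieva, Meister and Sompolinsky showed that the optimal information does not depend on the ON–OFF mixture [4]. This is the Equal Coding Theorem. Shen, Moser and Pfister gave a capacity-based proof that allows different firing probabilities [5]. Shao, Meister and Gjorgjieva treated graded activation functions and general noise [6]. In terms of the single-neuron capacities $C_i$, their optimum is

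$$
I^*=\log\Big[1+\sum_{i=1}^N\big(e^{C_i}-1\big)\Big].\tag{1}
$$

Can a population do better than Eq. (1)? The derivation in [6] leaves this open, because it fixes the layout of the population in advance. Only one neuron may vary its rate at any stimulus value, OFF cells come first, and every cell has a silent state. Overlap between graded neurons has been examined in a low-noise approximation [7], but such approximations do not control the information at finite spike counts.

Here we prove upper bounds that apply outside this layout. For any noise, disjoint dynamic ranges alone imply $I\le I^*$ (Theorem 1). Without spontaneous firing, the bound is sharp for noise with a monotone likelihood ratio (Theorem 2). We then allow monotone neurons without spontaneous firing to overlap arbitrarily. Equation (1) remains the exact optimum under an explicit condition on the noise (Theorem 3), and it is within one nat of the optimum for all such Poisson populations (Theorem 4).

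## II. Theoretical framework

The stimulus $s$ has a continuous distribution. Passing to quantiles, we take it uniform on $(0,1)$. The activation function $x_i(s)\in[r_i,R_i]$ is the expected spike count of neuron $i$ in one coding window, where $0\le r_i<R_i<\infty$.

Given $s$, the counts $n_i$ are independent, with laws $L_i(\cdot,x_i(s))$. Each noise generation function $L_i(n,x)$ is measurable in $x$ and has mean $x$. Hence $L_i(0,0)=1$, and all count entropies are bounded. Logarithms are natural.

We write $I=I(s;\vec n)$. The capacity $C_i$ is the supremum of $I(x;n_i)$ over distributions of $x$ on $[r_i,R_i]$. We put $\kappa_i=e^{C_i}-1>0$ and define $I^*$ by Eq. (1).

The four assumptions of [6] are listed below. Each is imposed only where we say so.

- **(i)** Each $x_i$ is nondecreasing (ON) or nonincreasing (OFF).
- **(ii)** All $r_i=0$.
- **(iii)** After relabeling, there are $0=s_0\le\dots\le s_N=1$ such that $x_i$ is constant on $(0,s_{i-1})$ and on $(s_i,1)$.
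- **(iv)** In this labeling, every OFF neuron precedes every ON neuron.

For a given assignment of ON and OFF types, $I^{\max}$ denotes the supremum of $I$ over all activation functions satisfying (i).

We call a noise function *positive* if its set of possible counts is the same for all $x>0$ and contains $0$. It has a *monotone likelihood ratio* (MLR) if

$$
L(n,x)L(n',x')\ge L(n,x')L(n',x)\qquad(n<n',\ x<x').
$$

*Power-series noise*, $L(n,x)=c_nt^n/Z(t)$ with $c_0,c_1>0$ and $t=t(x)$ finite, has both properties. It includes Poisson, geometric and unsaturated binomial noise.

We use four standard tools.

**Free mass.** Let $\eta(t)=t-t\log t$. For a channel $W$ with output laws $W_x$, and a finite measure $\pi$ on its inputs, put

$$
\Phi_W(\pi)=\sum_y\eta\big(\pi W(y)\big)-\int H(W_x)\,d\pi(x),
$$

where $\pi W$ is the output measure. If $\pi$ has mass $m$ and its normalization conveys information $I$, then $\Phi_W(\pi)=m(1+I-\log m)$. The maximum over $m$ is $e^I$, reached at $m=e^I$. Thus $\sup\Phi_W=e^{C(W)}$, and every maximizer has mass $e^{C(W)}$. This formulation is also used in [3].

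**Substitution.** By the chain rule,

$$
I=I(s;\vec n_{-i})+I(x_i;n_i\mid\vec n_{-i}),\tag{2}
$$

where $\vec n_{-i}$ omits neuron $i$. So $I$ does not decrease if neuron $i$ is replaced by a channel that conveys at least as much for every input distribution. This is the "more capable" order of [8].

**Partition.** If the inputs are divided into parts $J$, with conditional informations $I_J$, then

$$
e^I\le\sum_J e^{I_J}.\tag{3}
$$

When different parts have disjoint outputs, their exponentiated capacities add exactly.

**Z-channel.** Suppose two inputs give the laws $P$ and $qP+(1-q)P'$, where $P$ and $P'$ have disjoint supports. Then

$$
e^C-1=z(q):=(1-q)\,q^{q/(1-q)}\ge(1-q)/e.\tag{4}
$$

## III. Results

### A. Disjoint dynamic ranges obey the equal coding bound for any noise

**Theorem 1.** *For arbitrary noise functions and spontaneous rates, every population satisfying (iii) has $I\le I^*$. If the noise functions are positive and such a population has $I=I^*$, then:*

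*(a) assumption (i) implies assumption (iv);*

*(b) if $N\ge2$, the spontaneous rates $r_i$ cannot all be positive.*

The recursion in [6] relies on spikes from one neuron making certain other neurons uninformative. This fails without (ii) or (iv), and we replace it by an inequality for two channels.

Let $U$ and $V$ be channels with distinguished inputs $a$ and $b$. Their *wedge* is the product channel restricted to inputs of the form $(x,b)$ or $(a,x)$. Any measure on these inputs splits into a measure $\pi'$ on the inputs of $U$ and a measure $\pi''$ on the inputs of $V$.

**Lemma 1.** *Let $U,V$ have count-vector outputs with bounded means, and let $W$ be their wedge. For every $\pi=(\pi',\pi'')$ there are $\alpha,\beta\ge0$ with $\alpha+\beta=1$ and*

$$
\Phi_W(\pi)\le\Phi_U(\pi'+\alpha\delta_a)+\Phi_V(\pi''+\beta\delta_b)-1.\tag{5}
$$

*Equality holds exactly when $(\pi'+\alpha\delta_a)U=U_a$ on the support of $U_a$, or $(\pi''+\beta\delta_b)V=V_b$ on the support of $V_b$. If $V_b=\delta_0$ and $v=\pi''V(0)\le1$, then $\alpha=v$ and equality holds.*

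The proof is in Supplemental Material 1. Aishwarya, Li, Madiman and Meckes proved the analogous wedge inequality for the maximum diversity of metric spaces, also by adding mass at the common point [9, Theorem 2.5].

*Proof of Theorem 1.* Let $a_i$ and $b_i$ be the values of $x_i$ on $(0,s_{i-1})$ and $(s_i,1)$. If one of these intervals is empty, choose any admissible value. Under (i), choose $a_i=x_i(0+)$ and $b_i=x_i(1-)$.

Let $W_{jk}$ be the channel formed by neurons $j,\dots,k$, with inputs

$$
(b_j,\dots,b_{i-1},x,a_{i+1},\dots,a_k),\qquad j\le i\le k,\quad x\in[r_i,R_i].
$$

For $j\le i<k$, it is the wedge of $W_{ji}$ and $W_{i+1,k}$. Lemma 1 and induction give

$$
\sup\Phi_{W_{jk}}\le1+\kappa_j+\dots+\kappa_k.\tag{6}
$$

Almost every $\vec x(s)$ is an input of $W_{1N}$, so $I\le I^*$.

Suppose $I=I^*$. Then some measure attains the bound (6) for $W_{1N}$. By Eq. (5), attainment passes to both halves of a wedge, and hence to each $W_{i,i+1}$. One more application gives maximizers for neurons $i$ and $i+1$, with equality in Eq. (5).

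If $b_i>0$, the support of $L_i(\cdot,b_i)$ contains every possible count of neuron $i$. The first equality condition would then give its maximizer mass $1$, whereas that mass is $1+\kappa_i$. Likewise, $a_{i+1}>0$ excludes the second condition. Therefore $b_i=0$ or $a_{i+1}=0$, which proves (b).

No neuron is constant, since deleting it would give a smaller upper bound. Under (i), an ON neuron thus has $b_i>0$ and an OFF neuron has $a_i>0$. No ON neuron can immediately precede an OFF neuron, which proves (a). ∎

### B. The bound is sharp for noise with a monotone likelihood ratio

The construction that reaches $I^*$ is that of [6]. Some of its stimulus intervals have lengths defined by a subtraction, so these lengths must be shown to be nonnegative. The next lemma does this for MLR noise (proof in Supplemental Material 2).

**Lemma 2.** *Let $L$ have an MLR, and let $\pi$ maximize $\Phi$ on a finite set of inputs containing $0$ and at least one other point. Put $v=\sum_{x>0}\pi_xL(0,x)$. Then $v\le1/e$ and $\pi_0=1-v$. The largest point in the support of $\pi$ has mass at least $1/e$.*

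**Theorem 2.** *Assume (ii) and MLR noise. For every assignment of ON and OFF types, the supremum of $I$ over populations satisfying (i), (iii) and (iv) is $I^*$. It is attained if each $C_i$ is attained on a finite set.*

*Proof.* Choose a finite input set for each neuron, with a maximizer as in Lemma 2. Start from the empty population, which has one state of mass $1$ and $\Phi=1$.

Attach the ON neurons one at a time. At each step, remove the new neuron's mass $v$ from the current highest state. Then append its positive inputs in increasing order, with their optimal masses. By Lemma 2, the highest state always has mass at least $1/e\ge v$. By the last statement of Lemma 1, $\Phi$ increases by $e^C-1$, where $C$ is the new neuron's capacity on its finite set.

The lowest state retains mass at least $1-1/e$. We can therefore attach the OFF neurons at the lower end in the same way.

Lay the states along $(0,1)$ with lengths proportional to their masses. The resulting population satisfies (i)–(iv), and $e^I\ge\Phi$. Finite input sets approach each $C_i$, by truncation of the count and Carathéodory's theorem. Theorem 1 gives the matching upper bound. ∎

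### C. Overlap does not help at low and moderate spike counts

We now drop (iii) as well. Write $q(x)=L(0,x)$. We say that a neuron satisfies *condition (A)* if $q$ is continuous and strictly decreasing on $[0,R]$, and

$$
\sum_{n\ge1}L(n,x)\log\frac{L(n,x)}{L(n,x')}\le0\qquad(0\le x<x'\le R).\tag{A}
$$

The sum omits $n=0$. In Supplemental Material 4 we verify (A) for:

- Poisson noise with $R\le2.35$;
- geometric noise with $R\le3.5$;
- every power-series noise with $R\le1$.

**Theorem 3.** *Assume (ii), and let every neuron satisfy (A). For every $N$ and every assignment of ON and OFF types,*

$$
I^{\max}=I^*=\log\Big[1+\sum_{i=1}^N z\big(L_i(0,R_i)\big)\Big],
$$

*and the supremum is attained. If the noise is also positive, every maximizer has $x_i\in\{0,R_i\}$ almost everywhere and satisfies (iii) and (iv).*

Binary optimality for one neuron does not suffice here. In Eq. (2), a neuron is evaluated on posterior distributions set by the other neurons. We need a single rounding rule that works for all of them.

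**Lemma 3.** *Assume (A). Let $\Theta$ have law $-dq(\theta)/(1-q(R))$ on $[0,R]$, independently of $x$. Let $n'$ be the count produced by the input $R\mathbf 1_{x>\Theta}$. For every distribution of $x$ on $[0,R]$,*

$$
I(x;n)\le I(x;n'\mid\Theta).
$$

*If $q(R)>0$, the inequality is strict unless $x$ is almost surely constant or almost surely in $\{0,R\}$.*

The proof is in Supplemental Material 3.

*Proof of Theorem 3.* Lemma 3 shows that $C_i$ is attained on $\{0,R_i\}$. Thus $\kappa_i=z(L_i(0,R_i))$.

Take any monotone population, and apply Lemma 3 to each posterior in Eq. (2). The law of $\Theta$ does not depend on the posterior. Hence, for some fixed $\theta$, replacing $x_i$ by $R_i\mathbf 1_{x_i>\theta}$ does not decrease $I$. The new function has at most one step. After doing this for every neuron, (iii) holds, and Theorem 1 gives $I\le I^*$.

On the input set $\{0,R_i\}$ the MLR property is automatic. The construction in Theorem 2 therefore attains $I^*$.

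Now let the noise be positive and $I=I^*$. The event $\vec n_{-i}=\vec0$ has positive probability at every stimulus, so its posterior has the same null sets as the prior. Lemma 3 must be an equality for this posterior. Thus $x_i$ is constant or takes values in $\{0,R_i\}$ almost everywhere. A constant neuron is excluded as before. Hence (iii) holds, and Theorem 1(a) gives (iv). ∎

### D. Overlap gains at most one nat for Poisson neurons

**Theorem 4.** *Assume (ii) and Poisson noise, and let $R_{\min}=\min_iR_i$. For every $N$ and every assignment of ON and OFF types,*

$$
0\le I^{\max}-I^*\le\min\big\{1,\ 17R_{\min}^{-1/4}\big\}.
$$

We need a comparison with one Gaussian channel and lower bounds for one neuron. Both are proved in Supplemental Material 5. Put $\gamma=\sqrt{2/(\pi e)}$.

**Lemma 4.** *Let monotone Poisson neurons satisfy $x_i\ge a_i>0$ on a stimulus interval, and let $x_i$ vary by $w_i$ there. For any stimulus distribution on this interval,*

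$$
e^I\le1+\frac1{\sqrt{2\pi e}}\sum_i\frac{w_i}{\sqrt{a_i}}.
$$

**Lemma 5.** *For a Poisson neuron with range $[0,R]$ and $R\ge1$, both $\kappa\ge\sqrt{2R/e^3}$ and $\kappa\ge\gamma\sqrt R-1.22$ hold.*

*Proof of Theorem 4.* The lower bound follows from Theorem 2.

*Step 1: one nat.* Comparing with the output law proportional to $\sup_sp(\vec n|s)$ gives the classical Shtarkov bound

$$
e^I\le\sum_{\vec n}\sup_sp(\vec n|s).
$$

On a finite ordered set of stimuli, each maximum is at most the first value plus the positive increments. The sum is therefore at most $1$ plus the length of the path $s\mapsto p(\cdot|s)$ in total variation.

Total variation is subadditive over independent neurons. For one Poisson neuron,

$$
\sum_n\big(\partial_xL(n,x)\big)_+=L(\lfloor x\rfloor,x).
$$

By monotonicity, it follows that

$$
e^I\le1+\sum_iS(R_i),\qquad S(R)=\int_0^RL(\lfloor x\rfloor,x)\,dx.
$$

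For $R\le1$, Eq. (4) gives $S(R)=1-e^{-R}\le e\kappa$. For $R\ge1$, the standard bound $L(n,x)\le(2ex)^{-1/2}$ [10] and Lemma 5 give $S(R)\le\sqrt{2R/e}\le e\kappa$. Thus $I\le I^*+1$.

*Step 2: high rates.* We may assume that all $R_i\ge1$. Let each neuron also report whether $x_i\le1$. On that event, replace its count by $(\Theta_i,\mathbf 1_{x_i>\Theta_i})$, with independent thresholds from Lemma 3 for $R=1$. By Lemma 3, data processing and substitution, $I$ does not decrease. We may then fix values $\theta_i$ without decreasing it.

Put $m_i=\lfloor R_i^{1/4}\rfloor$. Cut the stimulus axis wherever $x_i$ passes $\theta_i$ or one of the levels $1^4,\dots,m_i^4$. This creates at most $1+\sum_i(1+m_i)$ intervals. On each interval, a neuron either has constant output or is Poisson with mean in one cell $(k^4,(k+1)^4]$.

Consider such a cell $(a,b]$, truncated at $R_i$ if necessary. With $d=\sqrt b-\sqrt a\le2k+1$,

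$$
\frac{b-a}{\sqrt a}=2d+\frac{d^2}{k^2}\le2d+9.
$$

The variations of a monotone neuron within this cell add up to at most $b-a$. Equation (3) and Lemma 4 give

$$
e^I-1\le\sum_i\Big[1+m_i+\frac{2\sqrt{R_i}-2+9m_i}{\sqrt{2\pi e}}\Big]\le\sum_i\big(\gamma\sqrt{R_i}+4R_i^{1/4}\big).
$$

By Lemma 5, the $i$th term is at most $\kappa_i+5.22R_i^{1/4}\le\kappa_i(1+17R_i^{-1/4})$. Taking logarithms completes the proof. ∎

### E. For general noise, overlap can beat the formula

**Proposition 5.** *There are populations of ON neurons satisfying (i) and (ii) with the following properties.*

*(a) For any $N$, the neurons share one analytic noise function, $I^*\le\log(2N+1)$, and $I$ is arbitrarily close to $N\log2$.*

*(b) There are two neurons with MLR noise, and $I>I^*$.*

*Proof.* (a) Take $R=1$ and $\lambda(x)=\sin^2(\omega x)$. Put

$$
L(1,x)=(1-\lambda(x))\,x,\qquad L(2,x)=\lambda(x)\,x/2,
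$$

with the remaining probability at $0$. The mean is $x$. There are three possible counts, so $\kappa\le2$.

Divide the stimulus axis into $2^N$ equal intervals, labeled by binary words. Fix $\varepsilon>0$. For large $\omega$, the function $\lambda$ alternates between $0$ and $1$ arbitrarily often on $[1-\varepsilon,1]$. We can therefore choose nondecreasing $x_i$ in this range, constant on each interval, such that $\lambda(x_i)$ is the $i$th digit of the label. The event $n_i=1$ identifies that digit with error probability at most $\varepsilon$. By Fano's inequality, $I\to N\log2$ as $\varepsilon\to0$.

(b) On the counts $\{1,2,3\}$, define

$$
P_1=(\varepsilon,1-\varepsilon,0),\qquad P_2=\frac{(\varepsilon,1-\varepsilon,\varepsilon)}{1+\varepsilon},\qquad P_3=(0,1-\varepsilon,\varepsilon).
$$

Their means are $2-\varepsilon$, $2$ and $2+\varepsilon$. Let $L$ interpolate linearly in $x$ between $\delta_0,P_1,P_2,P_3$. These laws increase in likelihood ratio order, so $L$ has an MLR. Take $R_1=2+\varepsilon$ and $R_2=2-\varepsilon$.

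Inputs that are mixtures of other inputs do not change capacity, so $\kappa_2=1$. Relative to $(P_1+P_3)/2$, both $P_1$ and $P_3$ have divergence $\varepsilon\log2$. The divergence of $P_2$ is smaller:

$$
\frac{2\varepsilon\log2}{1+\varepsilon}-\log(1+\varepsilon)<\varepsilon\log2.
$$

These three laws thus have capacity $\varepsilon\log2$. Adding the silent input gives $\kappa_1=2^\varepsilon$, and so $e^{I^*}=2+2^\varepsilon$.

Now let neuron 2 jump from $0$ to $R_2$ while neuron 1 stays at $P_2$. The states form three groups with disjoint outputs. In these groups, neuron 1 has the laws $\{\delta_0\}$, $\{P_1,P_2\}$ and $\{P_2,P_3\}$. The last two are Z-channels with $q=1/(1+\varepsilon)$. With optimal interval lengths,

$$
e^I\ge3+\frac{2\varepsilon}{e(1+\varepsilon)}.
$$

At $\varepsilon=0.01$ this exceeds $3.0072$, whereas $e^{I^*}<3.0070$. ∎

## IV. Discussion

The assumptions behind the equal coding formula play different roles. Once dynamic ranges are disjoint, the upper bound needs neither monotonicity, nor silent states, nor a prescribed order. For positive noise, a monotone population with disjoint ranges can reach the bound only by placing OFF cells before ON cells.

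Whether overlap helps depends on the noise. For positive noise satisfying (A) and no spontaneous firing, the layout assumed in [6] follows from optimality. Proposition 5 shows that the formula can fail for analytic noise, and also for MLR noise.

We have not proved that $I^{\max}=I^*$ for Poisson populations in which some $R_i$ exceeds $2.35$. There we obtain only Theorem 4. Condition (A) already fails at $R=2.36$, as one sees by taking $x=1$ and $x'=R$. We conjecture that equality holds at all rates. By Proposition 5(b), a proof would have to use more about Poisson noise than its monotone likelihood ratio.

## Supplemental Material

### 1. The wedge inequality

*Proof of Lemma 1.* Write $P=U_a$, $Q=V_b$, $A=\pi'U$ and $B=\pi''V$. The output measure of $W$ is $A\otimes Q+P\otimes B$. Put $u=A/P$ on the support of $P$, and $v=B/Q$ on the support of $Q$.

The function $f(t)=\Phi_V(\pi''+t\delta_b)$ is continuous on $[0,\infty)$. For $t>0$,

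$$
f'(t)=-\log G(t),\qquad G(t)=\exp\mathbb E_Q\log(v+t).
$$

Termwise differentiation is justified because $H(Q)$ and $\mathbb E_Qv$ are finite. We have $G(t)\ge t$. By Jensen's inequality,

$$
G'(t)=G(t)\,\mathbb E_Q\frac1{v+t}\ge1,
$$

strictly unless $v$ is constant.

Let $\beta=\inf\{t>0:G(t)\ge1\}\in[0,1]$ and $\alpha=1-\beta$. Then $G(t)\le t+\alpha$ for $t<\beta$, and $G(t)\ge t+\alpha$ for $t>\beta$. Since $\eta'=-\log$, the function $f(t)-\eta(t+\alpha)$ is largest at $t=\beta$:

$$
f(t)-\eta(t+\alpha)\le f(\beta)-1.\tag{S1}
$$

If $v$ is a constant at most $1$, then $v+\beta=1$ and Eq. (S1) is an identity. Otherwise $v$ is nonconstant or is a constant above $1$, and Eq. (S1) is strict for all $t\ne\beta$.

It remains to average Eq. (S1). Let $h=\int H(V_x)\,d\pi''$, and let $|B|$ be the mass of $B$. Fix an output $y$ of $U$, and evaluate $A,P,u$ at $y$. If $P>0$, the identity $\eta(ct)=c\eta(t)-tc\log c$ gives

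$$
\begin{aligned}
&\sum_{y'}\eta\big(AQ(y')+PB(y')\big)-\eta(A+\alpha P)\\
&\qquad=P\big[f(u)-\eta(u+\alpha)\big]+Ph+AH(Q)-(|B|-\alpha)P\log P.
\end{aligned}
$$

If $P=0$, the left side is $AH(Q)$. On summing over $y$, the last three terms cancel the difference of the conditional entropy terms in $\Phi_W$ and $\Phi_U$. Hence

$$
\Phi_W(\pi)-\Phi_U(\pi'+\alpha\delta_a)=\mathbb E_P\big[f(u)-\eta(u+\alpha)\big]\le f(\beta)-1.
$$

This is Eq. (5). Equality holds exactly when $v+\beta\equiv1$ or $u\equiv\beta$, and the latter means $u+\alpha\equiv1$. If $Q=\delta_0$, then $v$ is constant, which gives the last assertion. ∎

### 2. Masses at the ends of a single-neuron optimum

*Proof of Lemma 2.* Let $\mu$ be the output measure of $\pi$. We write $D(P\|\mu)=\sum P\log(P/\mu)$ even when $\mu$ is not normalized. The Kuhn–Tucker conditions say that $D(L(\cdot,x)\|\mu)\le0$, with equality when $\pi_x>0$. At $x=0$ they give $\mu(0)\ge1$. The capacity is positive, so $\pi$ has at least two support points.

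*Lower end.* Let $x_1$ be the smallest positive support point, and put $q=L(0,x_1)<1$. If $q=0$, the MLR property gives $v=0$. Otherwise it gives $\mu(n)\ge(v/q)L(n,x_1)$ for $n\ge1$. Then

$$
0=-D\big(L(\cdot,x_1)\|\mu\big)\ge q\log\frac1q+(1-q)\log\frac vq,
$$

so $\log v\le(\log q)/(1-q)\le-1$. It follows that $\pi_0=\mu(0)-v>0$. Therefore $\mu(0)=1$ and $\pi_0=1-v$.

*Upper end.* Let $P$ and $Q$ be the laws at the largest and second largest support points. Write $\mu=\alpha P+M$, where $\alpha$ is the mass of the largest point, and suppose $\alpha<1/e$.

The function $\beta\mapsto\mathbb E_Q\log(\beta+\alpha P/Q)$ is negative near $0$ and nonnegative at $1$. We can thus choose $\beta>0$ such that $\nu=\alpha P+\beta Q$ satisfies $D(Q\|\nu)=0$. Put $\Delta=\log(\mu/\nu)$, so that $\mathbb E_Q\Delta=0$.

On the support of $Q$, the ratio $M/Q$ is nonincreasing and $P/Q$ is nondecreasing. So $\Delta$ changes sign at most once, from positive to negative, and $(P/Q-c)\Delta\le0$ for some constant $c$. At counts with $Q=0<P$, the MLR property gives $M=0$ and hence $\Delta=0$. Consequently

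$$
D(P\|\nu)=\mathbb E_P\Delta\le c\,\mathbb E_Q\Delta=0.
$$

Also $\log(\alpha+\beta)=D\big(Q\|\nu/(\alpha+\beta)\big)\ge0$, so $p=\alpha/(\alpha+\beta)<1/e$.

Let $J(t)$ be the information of the binary channel $\{P,Q\}$ with weight $t$ on $P$. We have shown that

$$
J'(p)=D(P\|\nu)-D(Q\|\nu)\le0.
$$

This contradicts the $1/e$ bound of Majani and Rumsey [11], which we verify in the form needed. The function

$$
k(t)=-tJ''(t)=\sum_n\frac{t(P-Q)^2}{tP+(1-t)Q}
$$

is positive and nondecreasing. Since $J(0)=J(1)=0$,

$$
J'(p)=\int_p^1\frac{1-t}t\,k(t)\,dt-\int_0^pk(t)\,dt\ge k(p)(-\log p-1)>0.\qquad∎
$$

### 3. A random threshold is at least as informative as a graded response

*Proof of Lemma 3.* For $g\ge0$, write $\operatorname{Ent}g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$, with expectations over $x$. Then $I(x;n)=\sum_n\operatorname{Ent}L(n,x)$.

Put $p_\theta=\Pr(x>\theta)$ and $g_\theta(x)=1-(1-q(R))\mathbf 1_{x>\theta}$. Separating $n'=0$ from the other counts gives

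$$
I(x;n'\mid\Theta)=\mathbb E_\Theta\operatorname{Ent}g_\Theta+\int_0^R(-p_\theta\log p_\theta)\,\big(-dq(\theta)\big).\tag{S2}
$$

We compare the two terms with the corresponding parts of $I(x;n)$.

*The zero count.* We have $\mathbb E_\Theta g_\Theta(x)=q(x)$. Hence

$$
\mathbb E_\Theta\operatorname{Ent}g_\Theta-\operatorname{Ent}q(x)=\Pr(n'=0)\,I(x;\Theta\mid n'=0)\ge0.\tag{S3}
$$

*The positive counts.* Write $x=x(u)$, with $x(\cdot)$ nondecreasing and $u$ uniform on $(0,1)$. Put $\ell_n(u)=L(n,x(u))$ and $T_n(u)=\int_u^1\ell_n$. Since $\eta(T_n(0))=-\int_0^1\ell_n\log T_n$,

$$
\operatorname{Ent}\ell_n=\int_0^1\ell_n(u)\Big[\log\frac{\ell_n(u)}{T_n(u)}-1\Big]du.
$$

Jensen's inequality gives

$$
\log T_n(u)\ge\log(1-u)+\frac1{1-u}\int_u^1\log\ell_n(w)\,dw.
$$

Therefore

$$
\begin{aligned}
\sum_{n\ge1}\operatorname{Ent}\ell_n\le{}&\int_0^1\big[1-q(x(u))\big]\big[-\log(1-u)-1\big]du\\
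&+\int_0^1\frac{du}{1-u}\int_u^1\sum_{n\ge1}\ell_n(u)\log\frac{\ell_n(u)}{\ell_n(w)}\,dw.
\end{aligned}
$$

Sums and integrals may be exchanged because $a\log(a/b)\ge a-b$ controls the negative parts.

The second line is nonpositive by (A). In the first line, substitute $1-q(x)=\int\mathbf 1_{x>\theta}\,(-dq(\theta))$ and use

$$
\int_{1-p}^1\big[-\log(1-u)-1\big]du=-p\log p.
$$

The result is the last term of Eq. (S2), which proves the inequality.

*Equality.* Let $q(R)>0$. Equality requires Eq. (S3) to vanish. Then, for almost every pair $x<x'$, the ratio $g_\theta(x')/g_\theta(x)$ is almost surely constant in $\theta$. This ratio equals $q(R)<1$ on $[x,x')$ and $1$ elsewhere. The law of $\Theta$ has full support, so $x=0$ and $x'=R$. Thus the input is constant or is supported on $\{0,R\}$. ∎

### 4. Noise generation functions that satisfy condition (A)

For all power-series noise, $q=c_0/Z(t)$ is continuous and strictly decreasing. Moreover, $\partial\log L(n,x)/\partial\log t=n-x$. If $R\le1$, then $L(n,\cdot)$ is nondecreasing for each $n\ge1$, and every term in (A) is nonpositive.

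For the other two cases we may take $x>0$. The logarithmic mean $\Lambda(a,b)=(b-a)/\log(b/a)$ satisfies [12]

$$
\sqrt{ab}\le\Lambda(a,b)\le\tfrac23\sqrt{ab}+\tfrac16(a+b)\le\tfrac12(a+b).
$$

*Poisson noise.* The sum in (A) equals $x\log(x/x')+(1-e^{-x})(x'-x)$. We therefore need $\Lambda(x,x')\le x/(1-e^{-x})$. Since $0.4946\cdot0.5289>2.35/9$, the arithmetic–geometric mean inequality gives

$$
\tfrac23\sqrt{2.35\,x}\le0.4946\,x+0.5289.
$$

For $x'\le2.35$ it follows that $\Lambda(x,x')\le0.6613\,x+0.9206$. The function $x/(1-e^{-x})$ is convex. Its tangent at $x=1$ has slope $0.661303\ldots$ and intercept $0.92067\ldots$, which proves (A).

*Geometric noise.* Put $y=1/(1+x)$ and $w=1/(1+x')$, so that $L(n,x)=y(1-y)^n$. Condition (A) becomes $y\,\Lambda(1-y,1-w)\le\Lambda(y,w)$. By the bounds on $\Lambda$, it suffices that

$$
y\Big(\frac{2-w-y}2\Big)^2\le w.
$$

The left side is at most $((2-w)/3)^3$. If $x'\le3.5$, then $w\ge2/9$, and this quantity is at most $(16/27)^3<2/9$. ∎

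### 5. Bounds for Poisson neurons

*Proof of Lemma 4.* Let $\zeta(s)=\sum_i\pm x_i(s)/\sqrt{a_i}$, with a plus sign for ON neurons and a minus sign for OFF neurons. Its range has length at most $B=\sum_iw_i/\sqrt{a_i}$.

Divide the coding window into $m$ equal parts, with count vectors $Y_1,\dots,Y_m$. Let $Z_j=\zeta/\sqrt m+G_j$, where the $G_j$ are independent standard Gaussians.

For any stimulus distribution, comparison with Poisson laws at the mean rates gives

$$
I(s;Y_j)\le\frac1m\sum_i\operatorname{Ent}x_i\le\sum_i\frac{\operatorname{Var}x_i}{2ma_i}\le\frac{\operatorname{Var}\zeta}{2m}.
$$

The second step uses $(x\log x)''\le1/a_i$. The third uses the nonnegative covariance of nondecreasing functions of $s$.

Put $\xi=(\zeta-\mathbb E\zeta)/\sqrt m$, and let $\xi'$ be an independent copy. The Donsker–Varadhan inequality, with test function $\xi(Z_j-\mathbb EZ_j)-\xi^2/2$, gives

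$$
I(s;Z_j)\ge\tfrac12\mathbb E\xi^2-\log\mathbb Ee^{\xi\xi'}\ge\frac{\operatorname{Var}\zeta}{2m}-\frac{B^4}{2m^2}.
$$

The last step is Hoeffding's lemma.

Both estimates hold for every posterior. Replacing the $Y_j$ by the $Z_j$ one at a time, as in Eq. (2), thus loses at most $B^4/(2m)$ in total. The statistic $\sum_jZ_j/\sqrt m=\zeta+G$ is sufficient, with $G$ standard Gaussian. Letting $m\to\infty$ gives $I\le I(\zeta;\zeta+G)$.

McKellips' bound [13] states that $I(\zeta;\zeta+G)\le\log(1+B/\sqrt{2\pi e})$ whenever $\zeta$ lies in an interval of length $B$. ∎

*Proof of Lemma 5.* For the first bound, note that $\sqrt{2/e^3}<0.3156$. At $R=1$, $1.25$ and $1.8$, Eq. (4) gives $\kappa>0.353$, $0.43$ and $0.58$. Since $\kappa$ is nondecreasing in $R$, this covers $1\le R\le9/4$.

For $R\ge9/4$, write $\sqrt R=kd$ with $k$ an integer and $d\in[3/2,3]$. Use the inputs $(jd)^2$ for $j=0,\dots,k$. Their Bhattacharyya coefficients satisfy

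$$
B_{jl}=e^{-(j-l)^2d^2/2}\le\rho^{|j-l|},\qquad\rho=e^{-d^2/2}.
$$

Give the two endpoints weight $1/(1+\rho)$ and the other points weight $(1-\rho)/(1+\rho)$. These weights, taken from [14], satisfy $\sum_l\rho^{|j-l|}w_l=1$ for every $j$. Apply the cutoff-rate bound $C\ge-\log\sum_{j,l}p_jp_lB_{jl}$ [15], with $p$ proportional to $w$. It gives

$$
\kappa\ge\sum_jw_j-1=\sqrt R\;\frac{\tanh(d^2/4)}d.
$$

The logarithm of the last fraction is concave in $\log d$. The fraction exceeds $0.32$ at $d=3/2$ and $d=3$, and hence throughout the interval.

For the second bound we follow Lapidoth and Moser [16]. Give $x$ the density $1/(2\sqrt{Rx})$ on $(0,R)$. Since $\int_0^\infty L(n,x)\,dx=1$, Jensen's inequality gives $H(n)\ge h(x)=\mathbb E\log(2\sqrt{Rx})$. An integer variable of variance $x$ has entropy at most $\frac12\log[2\pi e(x+\frac1{12})]$. Therefore

$$
C\ge\log(\gamma\sqrt R)-\frac1{2\sqrt R}\int_0^\infty\log\Big(1+\frac1{12t^2}\Big)dt=\log(\gamma\sqrt R)-\frac{\pi}{2\sqrt{12R}}.
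$$

Using $e^{-t}\ge1-t$ gives $e^C\ge\gamma\sqrt R-0.22$. ∎
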